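\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title[Linear-region growth beyond the pressure]{Large deviations beyond the pressure for linear-region growth in random piecewise-linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\"Ozkan and Hirsch bounded the tails of the number of linear regions of a deep random network by means of a pressure. We exhibit two phenomena that the pressure misses. First, consider symmetric tent layers whose i.i.d.\ slopes have a density bounded above and below on $[\alpha,\beta]$, where $1<\alpha<2-1/\beta$ and $\beta<\sqrt2$. The pressure gives infinite cost to every growth exponent above $\log\beta$. We prove that each exponent $x\in(\log\beta,\frac12\log2)$ is nevertheless reached at depth $n$ with probability $\exp(-(J(x)+o(1))n^2)$, and we compute $J$ from the period-doubling cascade of the tent family. A variational form of this result holds for every $\beta\in(1,2]$ and all but finitely many $\alpha\in(1,\beta)$. Second, we construct two planar layers for which neither the affine-cover count nor the worst-line count satisfies a large-deviation principle at speed $n$. Hence the higher-dimensional pressure bounds admit no matching lower bounds in general.
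\end{abstract}

\maketitle

\section{Introduction}

A deep piecewise-linear network can fold its input once per layer and thereby create exponentially many linear regions \cite{MPCB,Tel}. Random parameters usually produce far fewer, and much is known about the expected count \cite{HR1,HR2,OH2}. \"Ozkan and Hirsch \cite{OH} asked how unlikely a prescribed exponential growth rate is when the layers are i.i.d. For the number $N_n$ of affine pieces of a composition of $n$ random tent maps, they showed that the pressure $\Lambda(q)=\lim_n n^{-1}\log\EE[N_n^q]$ exists and that
\begin{equation}\label{eq:OH}
\limsup_{n\to\infty}n^{-1}\log\PP(n^{-1}\log N_n\ge x)\le-I_+(x),\qquad I_+(x):=\sup_{q\ge0}\{qx-\Lambda(q)\}.
\end{equation}
They proved the same bound for two region counts in higher dimension. Their lower bounds concern tent maps, require layers of height close to one, and are not shown to match \eqref{eq:OH}.

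Our aim is to find out what \eqref{eq:OH} leaves undecided. Where $I_+(x)=\infty$, the event in question might be impossible, or it might occur on another scale. Where $I_+(x)<\infty$, one may hope for a matching lower bound, or at least for a large-deviation principle (LDP) with some other rate function.

We treat the first question for symmetric tents with slopes in a window $[\alpha,\beta]$. Here $I_+$ becomes infinite beyond $\log\beta$. This looks like a hard limit, since a tent of slope $s\le\beta$, iterated by itself, has growth exponent $\log s$ \cite{MS}. For $\beta\ge\sqrt2$ it is indeed a hard limit. For smaller slopes there can be a second regime, at speed $n^2$, and we determine its exact rate, apart from finitely many $\alpha$ for each $\beta$. For example, if the slopes are uniform on $[1.001,1.01]$, then $N_n\ge1.41^n$ has probability $e^{-\Theta(n^2)}$. The certified lower bounds of \cite{OH} give nothing in this regime, because no layer is favorable in their sense.

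The mechanism is as follows. Suppose that the images of many branches cover one tiny interval around the peak. A suitable word of $p$ layers folds this interval in half and brings it back to the peak. The count doubles, which beats the factor $\beta^p$ if $p$ is small. However, the interval shrinks, so the next return must be aimed more precisely. The logarithmic costs form an arithmetic progression, whose sum has order $n^2$. The rate function balances fast returns, which need some small slopes, against slow returns, which use slopes closer to $\beta$.

Several ingredients have precedents. Misiurewicz \cite{Mis} showed that a turning point of period $p$ allows the entropy of an interval map to jump to $p^{-1}\log2$ under perturbation. Lap numbers of time-dependent interval maps were studied in \cite{KMS}. The renormalization of tent maps and the product $\prod_j(1-t^{2^j})$ are classical in kneading theory \cite{DGP,MT}. Bounding the expected number of new breakpoints by the total variation is the argument of Hanin and Rolnick \cite{HR1,HR2}. What we add is the exact probabilistic cost of exploiting these returns, and a proof that no other behavior is cheaper.

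The second question has a negative answer in the plane. We give two layers for which the upper tail decays at very different exponential rates along two sequences of depths. Nonconvex rate functions caused by reducibility \cite{Din} and stationary processes without an LDP \cite{OP} are well known. In our example the randomness is a sequence of independent coin tosses, and the irregularity is stored in the digits of a single weight.

Section~\ref{sec:main} contains the definitions and the three theorems. Sections~\ref{sec:upper} and~\ref{sec:lower} establish the upper and lower bounds at speed $n^2$. Section~\ref{sec:doubling} finds the optimal return words and completes the one-dimensional proofs. Section~\ref{sec:plane} gives the planar construction.

\section{Model and main results}\label{sec:main}

We fix notation in Section~\ref{ss:model}, state the results on tent maps in Section~\ref{ss:tent}, and turn to the plane in Section~\ref{ss:plane}.

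\subsection{Model}\label{ss:model}

Fix $1<\alpha<\beta\le2$. Let $S_1,S_2,\dots$ be i.i.d.\ with values in $[\alpha,\beta]$ and with a density $f$ that is bounded and bounded away from zero on this interval. For $u\in[0,1]$, put
\[
T_s(u):=s\min\{u,1-u\},\qquad F_n:=T_{S_n}\circ\dots\circ T_{S_1}.
\]
This is the model of \cite{OH} with $\omega_n=(S_n,S_n)$ and $\varepsilon=2-\alpha$. A \emph{branch} at depth $n$ is a maximal interval on which $F_n$ is affine, and its \emph{image} is its image under $F_n$. Let $N_n$ be the number of branches and $X_n:=n^{-1}\log N_n$.

Every branch has slope $\pm V_n$, where $V_n:=S_1\cdots S_n$. The lengths of the images therefore add up to $V_n$, and in particular $N_n\ge V_n$. A branch splits at the next layer exactly when $\frac12$ is interior to its image. If $H_n$ denotes the number of such branches, then
\[
N_{n+1}=N_n+H_n.
\]

\subsection{Large deviations at speed $n^2$}\label{ss:tent}

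\subsubsection{Return words and the rate function}

For a word $w=(s_1,\dots,s_p)\in[\alpha,\beta]^p$, write
\[
T_w:=T_{s_p}\circ\dots\circ T_{s_1},\qquad \Pi(w):=s_1\cdots s_p,\qquad \kappa(w):=\log\bigl(\beta^p/\Pi(w)\bigr).
\]
We call $\kappa(w)\ge0$ the \emph{loss} of $w$. The word is \emph{short} if $\beta^p<2$. It is a \emph{return word} if $T_w(\frac12)=\frac12$ and no nonempty proper prefix has this property. Since $\alpha>1$, return words have length at least two. The window $[\alpha,\beta]$ is \emph{nondegenerate} if every short return word has a letter in the open interval $(\alpha,\beta)$.

A \emph{menu} is a set $\cP$ of positive integers $p$ with $\beta^p<2$, together with numbers $\kappa_p\ge0$. Given a menu, set
\[
g_p:=\log2-p\log\beta>0,\qquad \delta_p:=g_p+\kappa_p,\qquad Q(m):=\frac12\sum_{p,q\in\cP}m_pm_q\min\{\delta_p,\delta_q\},
\]
and
\begin{equation}\label{eq:J}
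J(x):=\min\Bigl\{Q(m):\ m\in[0,\infty)^{\cP},\ \sum_p p\,m_p\le1,\ \sum_p g_pm_p\ge x-\log\beta\Bigr\}.
\end{equation}
One should think of $m_pn$ as the number of returns of length $p$. Each gains a factor $e^{g_p}$ over growth at rate $\beta$ and shrinks the folded interval by $e^{-\delta_p}$. Put $x_*:=(\log2)/\min\cP$ if $\cP\ne\emptyset$, and $x_*:=\log\beta$ otherwise. Then $0<J(x)<\infty$ for $\log\beta<x\le x_*$.

\begin{theorem}[The upper tail beyond the pressure]\label{thm:general}
Let $\cP$ be the set of lengths of short return words, and let $\kappa_p$ be the infimum of the losses of the return words of length $p$.
\begin{enumerate}
\item There is a deterministic $C$ such that $N_n\le Cne^{x_*n}$ for all $n\ge1$.
\item If the window is nondegenerate, then for $\log\beta<x<x_*$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}n^{-2}\log\PP(X_n\ge x)=-J(x).
\end{equation}
For degenerate windows, the limit superior is still at most $-J(x)$.
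\item For each $\beta$, the window is nondegenerate for all but finitely many $\alpha\in(1,\beta)$.
\end{enumerate}
\end{theorem}

The rate depends on the law of the slopes only through its support. If $\beta\ge\sqrt2$, there are no short return words, and (1) gives $N_n\le Cn\beta^n$.

\begin{remark}[Comparison with the pressure]
For $x<\log\beta$, we have $\PP(X_n\ge x)\ge\PP(S_1\ge e^x)^n$, so $I_+(x)<\infty$ by \eqref{eq:OH}. For $x>\log\beta$ and $q\ge0$, we have $\EE[N_n^q]\le e^{qxn}+2^{qn}\PP(X_n\ge x)$, and the last term tends to zero by Theorem~\ref{thm:general}. Hence $\Lambda(q)\le q\log\beta$, and $I_+=\infty$ on $(\log\beta,\infty)$. In particular, the pressure does not detect the largest attainable exponent when $x_*>\log\beta$.
\end{remark}

\subsubsection{Period doubling}

When the window is wide enough to allow a return in two steps with room to spare, the optimization over words can be solved. Only powers of two are needed, and nondegeneracy need not be assumed. Define
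\[
\chi_k:=(1-\beta^{-1})\prod_{j=0}^{k-1}\bigl(1-\beta^{-2^j}\bigr),\qquad k\ge0.
\]

\begin{theorem}[Explicit rate function]\label{thm:explicit}
Assume that $\beta<\sqrt2$ and $1<\alpha<2-1/\beta$. Then $N_n\le Cn2^{n/2}$, and \eqref{eq:limit} holds for $\log\beta<x<\frac12\log2$, with $J$ given by the menu
\begin{equation}\label{eq:menu}
\cP=\{2^k:\ k\ge1,\ \beta^{2^k}<2\},\qquad \kappa_{2^k}=-\log(1-\chi_k).
\end{equation}
\end{theorem}

\begin{example}[A single period]
If, in Theorem~\ref{thm:explicit}, $\beta\ge2^{1/4}$, then $\cP=\{2\}$ and
\[
J(x)=\frac12\Bigl(\frac{x-\log\beta}{\log2-2\log\beta}\Bigr)^2\log\frac{2}{2\beta-1}.
\]
\end{example}

\begin{example}[Arbitrarily many periods]
In Theorem~\ref{thm:explicit}, let $\beta^{2^{\ell+1}}=2$ with $\ell\ge1$, so that $\cP=\{2,4,\dots,2^\ell\}$. With the convention $\kappa_{2^{\ell+1}}:=0$, put
\[
b_k:=2^k\log\beta,\qquad a_k:=b_k+\kappa_{2^k}-\kappa_{2^{k+1}},\qquad M_k:=m_2+m_4+\dots+m_{2^k}
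\]
for $1\le k\le\ell$. Then $Q(m)=\frac12\sum_ka_kM_k^2$ and $\sum_pg_pm_p=\sum_kb_kM_k$. By Cauchy--Schwarz, the best choice has $M_k$ proportional to $b_k/a_k$, provided that this is feasible. Since $\chi_{k+1}<\chi_k/2$ for $k\le\ell$, we have $\kappa_{2^{k+1}}<\kappa_{2^k}/2$, so $b_k/a_k$ is strictly increasing. The choice is therefore feasible for $x$ close to $\log\beta$, and there
\[
J(x)=\frac{(x-\log\beta)^2}{2\sum_{k=1}^{\ell}b_k^2/a_k}.
\]
All coordinates of the minimizer are positive. The strategy of Section~\ref{sec:lower} then runs backwards through the cascade $2^\ell,\dots,4,2$ and spends a positive fraction of the depth at each period.
\end{example}

\subsection{Failure of the LDP in the plane}\label{ss:plane}

Let $K$ be a compact convex polytope, and consider a composition of $n$ i.i.d.\ piecewise affine self-maps of $K$. Its \emph{affine-cover count} $R_n$ is the least number of compact convex polytopes that cover $K$ and on each of which it is affine. Its \emph{worst-line count} $L_n$ is the largest number of affine pieces of its restriction to a segment in $K$. A segment meets a convex set in an interval, so $L_n\le R_n$. For layers of uniformly bounded complexity, the analogue of \eqref{eq:OH} holds for both counts \cite[Theorems 2.2 and 2.3]{OH}.

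\begin{theorem}[Two layers without an LDP]\label{thm:plane}
For every $\Gamma>4\log2$, there are a law supported on two continuous, finite-to-one, piecewise affine self-maps of a rectangle and numbers $0<x_1<x_2$ such that
\begin{align*}
\limsup_{n\to\infty}n^{-1}\log\PP(n^{-1}\log L_n\ge x_2)&\ge-4\log2,\\
\liminf_{n\to\infty}n^{-1}\log\PP(n^{-1}\log R_n>x_1)&\le-\Gamma.
\end{align*}
Consequently, neither $n^{-1}\log R_n$ nor $n^{-1}\log L_n$ satisfies an LDP at speed $n$, with any rate function.
\end{theorem}

For $x\in(x_1,x_2]$, the decay rate supplied by either pressure is thus at most $4\log2$. Along a sequence of depths, the true rate is at least $\Gamma$, which may be as large as we like.

\section{Splitting estimates and the upper bound}\label{sec:upper}

The upper bound has two parts. We first find a cost functional whose exponential moment grows only exponentially in $n$. We then show deterministically that many branches force this functional to be of order $n^2$.

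\begin{lemma}\label{lem:cost}
Let $\mathcal E_n:=\sum_{t=1}^n\log(1+H_t/V_t)$. Then $\EE[e^{\mathcal E_n}]\le(1+8\|f\|_\infty)^n$.
\end{lemma}

\begin{proof}
Condition on $S_1,\dots,S_{t-1}$. This determines the map $F_t/S_t$, under which the images of the depth-$t$ branches have total length $V_{t-1}$. The number of these images having $1/(2S_t)$ as an interior point is $H_t$. The density of $1/(2S_t)$ is at most $2\beta^2\|f\|_\infty\le8\|f\|_\infty$. Since $V_t\ge V_{t-1}$, the conditional mean of $H_t/V_t$ is at most $8\|f\|_\infty$. Successive conditioning proves the claim.
\end{proof}

Let $p_0$ be the least integer with $\beta^{p_0}\ge2$, so that a word is short exactly when its length is less than $p_0$. For $0\le i<j$, put
\[
c_{i,j}:=T_{S_j}\circ\dots\circ T_{S_{i+1}}(\tfrac12).
\]
The next lemma says that a small branch cannot split twice unless the peak nearly returns to itself.

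\begin{lemma}\label{lem:split}
Let $1\le p\le p_0$ and $\eta>0$. If $|c_{i,j}-\frac12|>\eta$ whenever $t\le i<j<t+p$, then
\[
N_{t+p}\le2N_t+2^{p_0+1}V_t/\eta.
\]
\end{lemma}

\begin{proof}
At most $2V_t/\eta$ branches at depth $t$ have an image longer than $\eta/2$, and each has at most $2^{p_0}$ descendants at depth $t+p$. Consider any other branch. As $\beta^{p-1}<2$, its descendants at depths less than $t+p$ have images shorter than $\eta$. Suppose that a line of descent has two successive splitting members, at depths $i<j$ in $[t,t+p)$. The image of the second contains both $c_{i,j}$ and $\frac12$, which contradicts the hypothesis. Hence the branch has at most two descendants at depth $t+p$.
\end{proof}

We state the upper bound for a general menu, so that it applies to both theorems.

\begin{proposition}\label{prop:upper}
Suppose that a menu has the following property.
\begin{itemize}
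\item[(U)] For every short return word $w$, there is $q\in\cP$, not exceeding the length of $w$, with $\kappa_q\le\kappa(w)$.
\end{itemize}
Then $\limsup_n n^{-2}\log\PP(X_n\ge x)\le-J(x)$ for $\log\beta<x<x_*$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cost} and Markov's inequality, it suffices to show that $X_n\ge x$ implies $\mathcal E_n\ge(J(x)-o(1))n^2$. All error terms below are uniform in the slopes. Put
\[
y:=x-\log\beta,\qquad G_t:=\log(N_t/\beta^t),\qquad D_t:=\log(\beta^t/V_t).
\]
Then $D_t$ is nonnegative and nondecreasing, $G_0=0$, and $G_{t+1}\le G_t+\log2$. Assume that $G_n\ge yn$ and that $n$ is large. Let $\tau\ge1$ be the first time such that $G_t\ge2\log n$ for all $t\in[\tau,n]$. Then $G_\tau=O(\log n)$, and $V_t\le N_t/n^2$ for $t\in[\tau,n]$.

\emph{Step 1: blocks.} Starting at $t=\tau$, and continuing while $t\le n-p_0$, we cut off consecutive blocks $[t,t+p]$ by the following rule.
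\begin{itemize}
\item If $H_t\le N_t/n$, take $p=1$ and call the block \emph{idle}.
\item Otherwise, take the least $p\in[1,p_0)$ such that $|c_{i,t+p}-\frac12|\le1/n$ for some $i\in[t,t+p)$, and call the block \emph{active}.
\item If no such $p$ exists, take $p=p_0$ and call the block \emph{idle}.
\end{itemize}
In the last two cases, Lemma~\ref{lem:split} applies with $\eta=1/n$ and gives $N_{t+p}\le(2+O(1/n))N_t$. Thus $G$ increases by at most $O(1/n)$ across an idle block, and by at most $\log2-p\log\beta+O(1/n)$ across an active block of length $p$.

\emph{Step 2: types.} An active block contains a short word $v=(S_{i+1},\dots,S_{t+p})$ with $|T_v(\frac12)-\frac12|\le1/n$. By compactness, $v$ is within distance $o(1)$ of a word $v'$ over $[\alpha,\beta]$, of the same length, with $T_{v'}(\frac12)=\frac12$. Some prefix of $v'$ is a short return word. By (U), there is $q\in\cP$ with $q\le p$ and $\kappa_q\le\kappa(v)+o(1)$. Call this $q$ the \emph{type} of the block. A block of type $q$ has length at least $q$, raises $G$ by at most $g_q+o(1)$, and raises $D$ by at least $\kappa_q-o(1)$.

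\emph{Step 3: summation.} Let the active blocks start at $t_1<\dots<t_b$ and have types $q_1,\dots,q_b$. Summing the increments of $G$ gives $\sum_jg_{q_j}\ge yn-o(n)$. Let $a\ge1$ be the least index with $\sum_{j\ge a}g_{q_j}\le yn$. As the summands are bounded, this sum is still at least $yn-o(n)$. For $a\le i\le b$,
\[
G_{t_i}\ge G_n-\sum_{j\ge i}g_{q_j}-o(n)\ge\sum_{a\le j<i}g_{q_j}-o(n),\qquad
D_{t_i}\ge\sum_{a\le j<i}\kappa_{q_j}-o(n).
\]
At the start of an active block, $H_t/V_t>N_t/(nV_t)=e^{G_t+D_t}/n$. With $m_p:=n^{-1}\#\{j\ge a:q_j=p\}$, we conclude that
\[
\mathcal E_n\ge\sum_{a\le j<i\le b}\delta_{q_j}-o(n^2)\ge\sum_{a\le j<i\le b}\min\{\delta_{q_i},\delta_{q_j}\}-o(n^2)=n^2Q(m)-o(n^2).
\]
Finally, $\sum_pp\,m_p\le1$ and $\sum_pg_pm_p\ge y-o(1)$. Every limit point of such vectors is feasible in \eqref{eq:J}, so $Q(m)\ge J(x)-o(1)$.
\end{proof}

\section{Stacks and the lower bound}\label{sec:lower}

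We say that $F_t$ has a \emph{stack of size $M$ and radius $r$} if at least $M$ of its branches have images containing $[\frac12-r,\frac12+r]$. The first lemma produces a large stack at a cost that is negligible at speed $n^2$.

\begin{lemma}\label{lem:seed}
Fix $\gamma\in(\alpha,\beta)$. There is $C$ such that, for all large $n$ and all $1\le\ell\le n$, one can find a deterministic $t<\ell$ with
\[
\PP\bigl(F_t\text{ has a stack of size }(\gamma^\ell-1)/n\text{ and radius }n^{-3}\bigr)\ge e^{-Cn}.
\]
\end{lemma}

\begin{proof}
Condition on $S_1,\dots,S_n\ge\gamma$. This event has probability $e^{-O(n)}$, and the slopes remain independent with bounded density. For $t\ge1$, every endpoint of the image of a depth-$t$ branch is either $0$ or one of the points $c_{i,t}$ with $i<t$.

We have $c_{i,t}=S_tu$, where $u$ is determined by the earlier slopes. The inequality $|S_tu-\frac12|\le n^{-3}$ forces $u\ge\frac18$, so it confines $S_t$ to an interval of length at most $16n^{-3}$. By a union bound, with conditional probability $1-O(1/n)$ it fails for all $i<t\le n$. On this event, the $H_t$ splitting branches form a stack of radius $n^{-3}$, for every $t\le n$.

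Moreover, $1+\sum_{t<\ell}H_t=N_\ell\ge V_\ell\ge\gamma^\ell$, so $H_t\ge(\gamma^\ell-1)/n$ for some $t<\ell$. One fixed $t$ therefore works with conditional probability at least $1/(2n)$.
\end{proof}

The second lemma doubles a stack with probability proportional to its radius.

\begin{lemma}\label{lem:double}
Let $w$ be a return word of length $p$ with a letter in $(\alpha,\beta)$, and let $0<\lambda<\Pi(w)/2$. There are $c,r_0>0$ with the following property. If $F_t$ has a stack of size $M$ and radius $r\le r_0$, then, conditionally on $S_1,\dots,S_t$, the map $F_{t+p}$ has a stack of size $2M$ and radius $\lambda r$ with probability at least $cr$.
\end{lemma}

\begin{proof}
Along $w=(s_1,\dots,s_p)$, the orbit of $\frac12$ avoids $\frac12$ at times $1,\dots,p-1$. Hence there is a sign $\sigma$ such that, for all words $v$ near $w$ and all small $u$,
\[
T_v(\tfrac12+u)=T_v(\tfrac12)+\sigma\Pi(v)|u|.
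\]
Both halves of $[\frac12-r,\frac12+r]$ are thus mapped, with opposite orientations, onto the interval of length $\Pi(v)r$ with midpoint
\[
h(v,r):=T_v(\tfrac12)+\sigma\Pi(v)r/2.
\]
Choose $\eta>0$ with $\Pi(v)/2\ge\lambda+\eta$ for $v$ near $w$. It suffices that the next $p$ slopes form a word $v$ near $w$ with $|h(v,r)-\frac12|\le\eta r$.

Let $s_i\in(\alpha,\beta)$. Near $(w,0)$, the function $h$ is a polynomial that is affine in $v_i$, and $h(w,0)=\frac12$. Its derivative in $v_i$ at $(w,0)$ is $\pm\min\{u',1-u'\}s_{i+1}\cdots s_p$, where $u'$ is the orbit point at time $i-1$. This is nonzero, since an orbit through $0$ or $1$ never returns to $\frac12$.

Consequently, if $r$ is small and the other letters lie in small fixed neighborhoods of those of $w$, then $h=\frac12$ has a solution $v_i$ close to $s_i$. The required inequality holds on an interval of length at least $c'r$ around this solution, contained in $(\alpha,\beta)$. Since $f$ is bounded below, Fubini's theorem finishes the proof.
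\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that a menu has the following property.
\begin{itemize}
\item[(L)] For all $p\in\cP$ and $\eta>0$, some return word $w$ of length $p$ has a letter in $(\alpha,\beta)$ and satisfies $\kappa(w)<\kappa_p+\eta$.
\end{itemize}
Then $\liminf_n n^{-2}\log\PP(X_n\ge x)\ge-J(x)$ for $\log\beta<x<x_*$.
\end{proposition}

\begin{proof}
Fix $\eta>0$. Since $x<x_*$, some vector supported on $\min\cP$ satisfies both sum constraints in \eqref{eq:J} strictly. Mixing it with a minimizer, we obtain $m$ that satisfies both strictly and has $Q(m)\le J(x)+\eta$. We can then choose $\gamma\in(\alpha,\beta)$ so close to $\beta$ that
\begin{equation}\label{eq:gamma}
\Bigl(1-\sum_pp\,m_p\Bigr)\log\gamma+\sum_pm_p\log2>x.
\end{equation}
A word $w$ of length $p$ has $\Pi(w)/2=e^{-g_p-\kappa(w)}$. By (L), Lemma~\ref{lem:double} is therefore available for each $p\in\cP$ with $\lambda=e^{-\delta_p-\eta}<1$.

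Let $q_1,\dots,q_b$ list each $p\in\cP$ exactly $\lfloor m_pn\rfloor$ times, in nondecreasing order of $\delta_p$. Apply Lemma~\ref{lem:seed} with $\ell:=n-\sum_iq_i$, which is at least a positive multiple of $n$. Then apply Lemma~\ref{lem:double} successively with lengths $q_1,\dots,q_b$. The final stack appears before depth $n$ and has size $2^b(\gamma^\ell-1)/n$. By \eqref{eq:gamma}, this exceeds $e^{xn}$ for large $n$. Since $N_t$ is nondecreasing,
\[
\PP(X_n\ge x)\ge e^{-Cn}\prod_{i=1}^b\Bigl(cn^{-3}\exp\Bigl(-\sum_{j<i}(\delta_{q_j}+\eta)\Bigr)\Bigr).
\]
The chosen order gives $\delta_{q_j}=\min\{\delta_{q_i},\delta_{q_j}\}$ for $j<i$. The logarithm of the right-hand side is thus at least $-n^2(Q(m)+\eta)-O(n\log n)$. Now let $\eta\downarrow0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:general} and \ref{thm:explicit} -- Period doubling}\label{sec:doubling}

It remains to understand the return words. In the coordinate $z=2u-1$, the peak is at $0$ and $T_s$ becomes
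\begin{equation}\label{eq:z}
z\mapsto s(1-|z|)-1.
\end{equation}
Put $\theta:=1/\beta$. If $(z_t)$ is an orbit for the constant slope $\beta$, then $d_t:=\theta^t|z_t|$ satisfies
\begin{equation}\label{eq:rec}
d_t=|a\theta^{t-1}-d_{t-1}|
\end{equation}
with $a=1-\theta$. The following lemma is the period-doubling renormalization in these coordinates. For $a=1-\theta$, its constants $a_k$ equal $\chi_k$.

\begin{lemma}\label{lem:renorm}
Let $a>0$ and $0<\theta<1$, let $(d_t)$ satisfy \eqref{eq:rec}, and put $a_k:=a\prod_{j=0}^{k-1}(1-\theta^{2^j})$. Suppose that $2^k\le p<2^{k+1}$, $\theta^p>\frac12$, and $0\le d_0\le a_k$.
\begin{enumerate}
\item If $p=2^k$, then $d_p=a_k-d_0$.
\item If $d_0=0$, then $d_p\ge a_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, we have $d_1=a-d_0$. Let $k\ge1$. If $2j<p$ and $d_{2j}\le a_1$, then $d_{2j}\le a(1-\theta)<a/2<a\theta^{2j}$, and hence
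\[
d_{2j+1}=a\theta^{2j}-d_{2j},\qquad d_{2j+2}=|a_1\theta^{2j}-d_{2j}|\le a_1.
\]
As $d_0\le a_1$, these relations hold whenever $2j<p$. In this range, $(d_{2j})_j$ satisfies \eqref{eq:rec} with $(a_1,\theta^2)$ in place of $(a,\theta)$. The constant of index $k-1$ for the new pair is $a_k$. For even $p$, both claims follow from the induction hypothesis applied to $p/2$. For odd $p\ge3$, only (2) needs proof, and
\[
d_p\ge a\theta^{p-1}-a_1>\frac a{2\theta}-a_1\ge a_1\ge a_k,
\]
because $4\theta(1-\theta)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(1) Let $p:=\min(\cP\cup\{p_0\})$. No nonempty word of length less than $p$ maps $\frac12$ to itself. By compactness, Lemma~\ref{lem:split} applies for all $t$ and all slopes with one fixed $\eta>0$. Hence $N_{t+p}\le2N_t+C'\beta^t$. Iterating gives $N_n\le Cn\max\{2^{1/p},\beta\}^n=Cne^{x_*n}$.

(2) Property (U) holds by definition of the menu, and (L) holds if the window is nondegenerate. Apply Propositions~\ref{prop:upper} and~\ref{prop:lower}.

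(3) Fix $\beta$. By Lemma~\ref{lem:renorm}(2), no short word $(\beta,\dots,\beta)$ is a return word. Consider a short return word in $\{\alpha,\beta\}^p$ whose first letter $\alpha$ is in position $i$, and let $(z_t)$ be the orbit of $0$ under \eqref{eq:z}. Once the positions of the letters and the signs of the $z_t$ are fixed, each $z_t$ is a polynomial in $\alpha$. The number $z_{i-1}$ does not depend on $\alpha$, and $|z_{i-1}|<1$ because the orbit returns. Thus $z_i$ has degree one, and later steps do not lower the degree. The equation $z_p=0$ therefore has finitely many solutions. There are finitely many choices of length, positions and signs, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We verify (U) and (L) for the menu \eqref{eq:menu}.

Let $w=(s_1,\dots,s_p)$ be a short return word, and let $2^k\le p<2^{k+1}$. Then $k\ge1$ and $2^k\in\cP$. Write $(z_t)$ for the orbit of $0$ along $w$, and $(\bar z_t)$ for its orbit under the constant slope $\beta$. By \eqref{eq:z},
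\[
|z_t-\bar z_t|\le s_t|z_{t-1}-\bar z_{t-1}|+\beta-s_t.
\]
Since $\beta-s_t\le(\beta-s_t)\beta^{t-1}$, induction gives $|z_t-\bar z_t|\le\beta^t-s_1\cdots s_t$. As $z_p=0$, Lemma~\ref{lem:renorm}(2) yields
\[
\beta^p\chi_k\le|\bar z_p|\le\beta^p-\Pi(w).
\]
Thus $\kappa(w)\ge-\log(1-\chi_k)$, which is (U).

For (L), let $2^k\in\cP$ and consider the word of length $2^k$
\[
w_k:=\bigl(\beta(1-\chi_k),\beta,\dots,\beta\bigr).
\]
Its loss is $\kappa_{2^k}$. Its first letter is less than $\beta$ and at least $\beta(1-\chi_1)=2-1/\beta>\alpha$. From time one on, the orbit of $0$ along $w_k$ agrees with the orbit of $\chi_k$ under the constant slope $\beta$. It is therefore described by \eqref{eq:rec} with $d_0=\chi_k$, and Lemma~\ref{lem:renorm}(1) gives $d_{2^k}=0$. Each $d_t$ is a $1$-Lipschitz function of $d_0$, so Lemma~\ref{lem:renorm}(2) gives $d_t\ge\chi_{k-1}-\chi_k>0$ for $1\le t<2^k$. Hence $w_k$ is a return word, and (L) holds.

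Propositions~\ref{prop:upper} and~\ref{prop:lower} now prove \eqref{eq:limit}. Since $w_1$ is a short return word of length two, Theorem~\ref{thm:general}(1) gives $N_n\le Cn2^{n/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:plane} -- A planar construction}\label{sec:plane}

The layers fold the second coordinate at times selected by the first. There is a cheap mode with moderate growth and an expensive mode with fast growth. A switch from the first mode to the second pays off at some depths and is useless at others.

\subsection{The layers}

For odd $M\ge3$, let $Z_M:[0,1]\to[0,1]$ be the sawtooth with $M$ full branches of equal length that fixes $0$ and $1$. For $r,v\in[0,1]$, define
\[
Z_M(r,v):=\begin{cases}rZ_M(v/r),&v<r,\\ v,&v\ge r.\end{cases}
\]
This function is continuous, and it is affine on each of $M+1$ triangles covering $[0,1]^2$. For fixed $r$, it is a finite-to-one map of $[0,1]$ onto itself. It is the identity for $r=0$ and the full sawtooth for $r=1$.

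The map $T_2$ sends each half of $[0,1]$ onto $[0,1]$. We may therefore choose $\zeta\in(0,1]$ such that, for all $k\ge2$ and $(k-1)!\le j<k!$,
\begin{equation}\label{eq:zeta}
T_2^j(\zeta)\ge\tfrac12\quad\text{if $k$ is even},\qquad T_2^j(\zeta)\le\tfrac12\quad\text{if $k$ is odd}.
\end{equation}
Define $\phi_a,\phi_b:[-1,1]\to[-1,1]$ as follows. On $[0,1]$, both equal $T_2$. On $[-1,0]$, put $\phi_b(u):=-\zeta u$, and let $\phi_a$ interpolate linearly between $\phi_a(-1)=-1$, $\phi_a(-\frac12)=-\frac34$ and $\phi_a(0)=0$. With $r_a(u):=(-1-2u)_+$ and $r_b(u):=\min\{1,(4u-1)_+\}$, the two layers on $K:=[-1,1]\times[0,1]$ are
\[
\Phi_a(u,v):=\bigl(\phi_a(u),Z_M(r_a(u),v)\bigr),\qquad
\Phi_b(u,v):=\bigl(\phi_b(u),Z_{M^2}(r_b(u),v)\bigr).
\]
They are continuous, finite-to-one and piecewise affine.

Given $w\in\{a,b\}^n$ and $u_0\in[-1,1]$, put $u_i:=\phi_{w_i}(u_{i-1})$ and
\[
A(u_0):=\#\{i:w_i=a,\ u_{i-1}\le-\tfrac12\},\qquad B(u_0):=\#\{i:w_i=b,\ u_{i-1}\ge\tfrac14\}.
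\]
The \emph{score} of $w$ is $\Sigma(w):=\max_{u_0}\{A(u_0)+2B(u_0)\}$.

\subsection{Counting regions}

\begin{lemma}\label{lem:score}
For the word $w$, we have $R_n\le10^nM^{\Sigma(w)}$.
\end{lemma}

\begin{proof}
Cut $K$ into five closed vertical strips at $u=-\frac12,0,\frac14,\frac12$. On each strip, $\phi_a,\phi_b,r_a,r_b$ are affine. The map $\Phi_a$ needs at most $M+1\le2M$ convex pieces on the leftmost strip and one on each other strip. The map $\Phi_b$ needs at most $2M^2$ on each of the two rightmost strips and one on each other strip. The points that visit a prescribed sequence of pieces form a compact convex polytope on which the composition is affine. Each sequence of strips that is actually visited contributes at most $2^nM^{\Sigma(w)}$ such polytopes, and there are at most $5^n$ sequences of strips.
\end{proof}

At the depths $k!$ with $k$ even, a few letters $b$ raise the exponent above $\log M$.

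\begin{lemma}\label{lem:good}
Let $n=k!$ with $k$ even. For the word consisting of $n-\ell$ letters $a$ followed by $\ell$ letters $b$, we have $L_n\ge M^{n+\ell-2(k-1)!-2}$.
\end{lemma}

\begin{proof}
Follow the segment $\{-1\}\times[0,1]$. Each letter $a$ acts on it as $Z_M$. The first letter $b$ moves it to $u=\zeta$. By \eqref{eq:zeta}, at least $\ell-1-(k-1)!$ of the remaining letters act on the second coordinate as $Z_{M^2}$. All other letters act on it by finite-to-one surjections. Hence all but finitely many points of the final segment have at least $M^{n-\ell}M^{2(\ell-1-(k-1)!)}$ preimages in the initial one. Each affine piece contains at most one of these preimages.
\end{proof}

At the depths $k!$ with $k$ odd, this is not possible.

\begin{lemma}\label{lem:bad}
Fix $\gamma>0$, and let $n=k!$ with $k$ odd and sufficiently large. If $\Sigma(w)\ge(1+\gamma)n$, then $w$ contains at least $n/3$ letters $b$.
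\end{lemma}

\begin{proof}
Take $u_0$ attaining the score, and write $A=A(u_0)$ and $B=B(u_0)$. We claim that
\begin{equation}\label{eq:AB}
B\le(n-2A)_++(k-1)!+2.
\end{equation}
This is clear if $A=0$ or if $w$ has no letter $b$. Otherwise, the $A$ steps counted by $A(u_0)$ precede the first $b$, because the orbit stays in $[0,1]$ afterwards. The map $\phi_a$ sends $[-1,-\frac12]$ into itself and halves the distance to $-1$ there. The first $b$ therefore sends the orbit to a point $u'$ with $|u'-\zeta|\le2^{-A}$. This step does not count towards $B$, and at most $n-A-1$ steps remain.

By \eqref{eq:zeta}, $T_2^j(\zeta)\le\frac18$ for $(k-1)!\le j\le n-3$. Since $T_2$ is $2$-Lipschitz, $T_2^j(u')<\frac14$ for $(k-1)!\le j\le A-4$. The steps taken from these positions do not count towards $B$ either, and \eqref{eq:AB} follows.

If $A\ge n/3$, then $A+2(n-2A)_+\le n$, so \eqref{eq:AB} gives $\Sigma(w)\le n+2n/k+4<(1+\gamma)n$. Hence $A<n/3$. It follows that $B>n/3$, and $B$ is at most the number of letters $b$.
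\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Choose $\gamma\in(0,\frac14)$ with $(\frac1{3\gamma}-1)\log2\ge\Gamma$, and then an odd $M$ with $M^\gamma>10$. Let each layer be $\Phi_b$ with probability $\varrho:=2^{-1/\gamma}$ and $\Phi_a$ otherwise. Set
\[
x_1:=\log10+(1+\gamma)\log M,\qquad x_2:=(1+2\gamma)\log M,
\]
so that $x_1<x_2$. Let $n=k!$ with $k$ large. If $k$ is even, Lemma~\ref{lem:good} with $\ell=\lceil3\gamma n\rceil$ gives
\[
\PP(n^{-1}\log L_n\ge x_2)\ge(1-\varrho)^{n-\ell}\varrho^{\ell}\ge\varrho\,2^{-4n}.
\]
If $k$ is odd, Lemmas~\ref{lem:score} and~\ref{lem:bad} give
\[
\PP(n^{-1}\log R_n>x_1)\le2^n\varrho^{n/3}\le e^{-\Gamma n}.
\]
This proves the two displayed inequalities of the theorem. Since $L_n\le R_n$, both hold for either count. An LDP with rate function $I$, applied to the closed set $[x_2,\infty)$ and the open set $(x_1,\infty)$, would imply
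\[
-4\log2\le-\inf_{[x_2,\infty)}I\le-\inf_{(x_1,\infty)}I\le-\Gamma,
\]
which contradicts $\Gamma>4\log2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DGP} B.~Derrida, A.~Gervois, and Y.~Pomeau. Iteration of endomorphisms on the real axis and representation of numbers. \emph{Ann. Inst. H. Poincar\'e Sect. A}, 29:305--356, 1978.

\bibitem{Din} I.~H. Dinwoodie. Identifying a large deviation rate function. \emph{Ann. Probab.}, 21:216--231, 1993.

\bibitem{HR1} B.~Hanin and D.~Rolnick. Complexity of linear regions in deep networks. In \emph{ICML}, 2019. arXiv:1901.09021.

\bibitem{HR2} B.~Hanin and D.~Rolnick. Deep ReLU networks have surprisingly few activation patterns. In \emph{NeurIPS}, 2019. arXiv:1906.00904.

\bibitem{KMS} S.~Kolyada, M.~Misiurewicz, and L.~Snoha. Topological entropy of nonautonomous piecewise monotone dynamical systems on the interval. \emph{Fund. Math.}, 160:161--181, 1999.

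\bibitem{MT} J.~Milnor and W.~Thurston. On iterated maps of the interval. In \emph{Dynamical Systems}, Lecture Notes in Math. 1342, pages 465--563. Springer, 1988.

\bibitem{Mis} M.~Misiurewicz. Jumps of entropy in one dimension. \emph{Fund. Math.}, 132:215--226, 1989.

\bibitem{MS} M.~Misiurewicz and W.~Szlenk. Entropy of piecewise monotone mappings. \emph{Studia Math.}, 67:45--63, 1980.

\bibitem{MPCB} G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio. On the number of linear regions of deep neural networks. In \emph{NeurIPS}, 2014.

\bibitem{OP} S.~Orey and S.~Pelikan. Large deviation principles for stationary processes. \emph{Ann. Probab.}, 16:1481--1495, 1988.

\bibitem{OH} R.~\"Ozkan and C.~Hirsch. Local large deviations for linear-region growth in random piecewise-linear networks. arXiv:2607.07014, 2026.

\bibitem{OH2} R.~\"Ozkan and C.~Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas. arXiv:2609.32695, 2026.

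\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\end{thebibliography}

\end{document}
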